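# About the number of points needed by the discretized Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a model has an $\eta$-net of metric dimension $D$, estimators built from tests reach a Hellinger error of order $\eta$ with about $D/\eta^2$ observations. Birgé showed that maximizing the likelihood over the net does as well, provided that the net also approximates the model in $\chi^2$-divergence. We determine, up to logarithmic factors, what this method requires when the $\chi^2$ assumption is dropped and the discretization may be chosen freely. The global entropy of the net then takes the place of its dimension, and the worst-case number of observations becomes $D/\eta^4$. The lower bound on the size of the discretization holds for all candidate densities, inside or outside the model, and all penalties. The upper bound is a general construction: any $N$ densities can be replaced by $\exp[C\log N\log^3 n]$ others on which the ordinary Maximum Likelihood Estimator is robust in Hellinger distance.

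## 1 Introduction

A statistician observes independent variables $X_1,\dots,X_n$ with values in a measurable space $E$ and wants to recover their common density $p^\star$ with respect to a $\sigma$-finite measure $\mu$. Prior knowledge takes the form of a *model* $\mathscr M$, a set of densities which should contain $p^\star$. We identify distributions with their densities and measure errors by the Hellinger distance $h$, where
$$h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2\,d\mu .$$

An old and simple recipe is to choose a finite set $S$ of densities and use the Maximum Likelihood Estimator (MLE) on $S$. If Hellinger balls contain few points of $S$, one can hope to analyze it by a mere union bound. Birgé (2018) carries out this programme. He observes that Hellinger approximation of $\mathscr M$ by $S$ is not enough, and therefore requires approximation in $\chi^2$-divergence. Estimators based on tests need no such condition. Is it, then, a real limitation of the method, or could a clever choice of $S$ always remove it?

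We show that the answer depends on how the size of the model is measured.

- *If size means metric dimension, the limitation is real.* On some models with an $\eta$-net of dimension $D$, every set $S$ on which the MLE has an error of order $\eta$ must put $\exp[cD/\eta^2]$ points in one ball of radius of order $\eta$ (Theorem 1). In particular, some models have a minimax risk $O(1/n)$ although no discretization gives a squared error below $c/\sqrt n$.
- *If size means global entropy, the limitation can always be removed, at a logarithmic cost.* From any net with $N$ points we build a set $S$ with $\log|S|\le C\log N\log^3n$ on which the MLE satisfies an oracle inequality in Hellinger distance, whatever $p^\star$ (Theorem 2).

Together, these results show that Birgé's condition $n\eta^2\gtrsim D$ has to be replaced by $n\eta^4\gtrsim D$, up to a factor $\log^3n$ (Corollary 2).

Throughout, $c$ and $C$ are positive universal constants which may vary from line to line, and balls are closed. We have not tried to optimize numerical constants.

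## 2 Nets and discretizations

### 2.1 Nets and their dimension

**Definition 1.** *A finite set $\mathscr M_\eta$ of densities is an $\eta$-net for $\mathscr M$ if each point of $\mathscr M$ is within distance $\eta$ of $\mathscr M_\eta$. It has dimension $D\ge1/2$ if*
$$|\{q\in\mathscr M_\eta : h(p,q)\le x\eta\}|\le\exp[x^2D]\quad\text{for all }p\in\mathscr M_\eta\text{ and }x\ge4 .$$

These are parts (i) and (iii) of Assumption 1 in Birgé (2018), with $b=4$. As noted there, the choice $x=1/\eta$ gives
$$\log|\mathscr M_\eta|\le D/\eta^2\quad\text{when }\eta\le1/4. \tag{1}$$
If such a net exists and $n\eta^2\ge CD$, some estimator satisfies $\mathbb E[h^2(p^\star,\widehat p)]\le C\eta^2$ for all $p^\star\in\mathscr M$. This is the theory of estimation by testing of Le Cam (1973) and Birgé (1983, 2006). See also Baraud, Birgé and Sart (2017).

### 2.2 Discretizations

Given a finite set $S$ of densities, a function $\operatorname{pen}:S\to\mathbb R$ and a sample $\boldsymbol x$, we write
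$$\gamma_{\boldsymbol x}(q)=\sum_{k=1}^n\log q(x_k)-\operatorname{pen}(q),\qquad \Gamma(\boldsymbol x)=\max_{q\in S}\gamma_{\boldsymbol x}(q).$$
The ordinary MLE corresponds to $\operatorname{pen}=0$.

**Definition 2.** *The pair $(S,\operatorname{pen})$ is $\varepsilon$-accurate on $\mathscr M$ if, for each $p^\star\in\mathscr M$, with probability at least $0.95$, $\Gamma(\boldsymbol X)$ is finite and all maximizers of $\gamma_{\boldsymbol X}$ are within distance $\varepsilon$ of $p^\star$. It is an $(n,\varepsilon)$-discretization of $\mathscr M$ if, in addition,*
$$\text{every ball of radius } r\ge\varepsilon\text{ contains at most }\exp[2nr^2]\text{ points of }S. \tag{2}$$
*We denote by $\varepsilon_n(\mathscr M)$ the infimum of those $\varepsilon$ for which such a discretization exists.*

The finiteness of $\Gamma$ only excludes the case where all candidates tie at likelihood zero. Condition (2) is, up to its constant, the one that makes a union bound possible. An $(n,\varepsilon)$-discretization remains one when $\varepsilon$ is increased.

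In this language, Theorem 1 of Birgé (2018) has the following consequence. Suppose that an $\eta$-net of dimension $D$ also approximates each point of $\mathscr M$ within $(A\eta)^2$ in $\chi^2$-divergence. Then it is an $(n,C(A)\eta)$-discretization as soon as $n\eta^2\ge C(A)D$.

### 2.3 About earlier work

Maximizing the likelihood over an approximating set is the method of sieves of Grenander (1981). Its rates were studied by Barron and Cover (1991), van de Geer (1993), Wong and Shen (1995) and Birgé and Massart (1998), among others. These works use entropy with bracketing, or approximation in a sense stronger than $h$. Kaji (2026) recently weakened the requirement of bounded likelihood ratios, while keeping bracketing and a condition which makes the Kullback–Leibler divergence comparable to $h^2$.

Another device is to mix each point of a net with a fixed density, as in Yang and Barron (1999) or Bilodeau, Foster and Roy (2023). This multiplies the approximation error by the logarithm of a bound on the densities. For an arbitrary net with $N$ points, that factor can be of order $\log N$, which is a power of $n$ in nonparametric problems.

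On the negative side, the examples of Le Cam (1990), Birgé and Massart (1993) and Birgé (2006, 2018) concern optimization over the model itself or over a specified set. They do not rule out a better choice of $S$. We know of no published result that does so, nor of a construction of nearly minimal size that works for every model.

### 2.4 Two elementary tools

We shall use that $h^2$ is at most the total variation distance, and that
$$P(A)\le2Q(A)+4h^2(P,Q)\quad\text{for every measurable }A. \tag{3}$$
The latter follows from $|\sqrt{P(A)}-\sqrt{Q(A)}|\le\sqrt2\,h(P,Q)$.

**Lemma 1.** *Let $W_k$ be finitely many independent, nonnegative, integrable variables, let $W=\sum_kW_k$ and $y>0$. With probability at least $1-e^{-y}$,*
$$\sum_k\log W_k\le y+\sum_k(\mathbb E[W_k]-1).$$
*If all $W_k\le1$, each of the bounds $W\le2\mathbb E[W]+y$ and $\mathbb E[W]\le2W+2y$ also holds with probability at least $1-e^{-y}$.*

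*Proof.* Apply Markov's inequality to $\prod_kW_k$, $e^{W}$ and $e^{-W}$. For the last two, use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. □

## 3 A lower bound for all discretizations

### 3.1 A model with a small dimension

**Example 1.** Fix $D\ge14400$, $0<\eta\le\varepsilon$ and an integer $L$ such that
$$1700+2\log(\varepsilon/\eta)\le L\le10^{-4}\varepsilon^{-2}. \tag{4}$$
Set
$$u=50\eta^2/D,\qquad m=\lceil640\varepsilon^2/u\rceil,\qquad s=\lfloor D/14400\rfloor .$$
Then $1\le s\le m/2$, $m\le13D\varepsilon^2/\eta^2$ and $288us\le\eta^2$. By the Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.7), there is a set $\mathcal C\subset\{0,1\}^L$ of cardinality $M\ge e^{L/8}$ whose elements differ pairwise in at least $L/4$ coordinates.

The space $E$ is finite and $\mu$ is the counting measure. It consists of a point $o$ and of $m$ blocks. Block $i$ contains $2L$ *digits* $(i,l,b)$, with $1\le l\le L$ and $b\in\{0,1\}$, and $M$ *sites* $(i,\omega)$, with $\omega\in\mathcal C$. For $\theta\in\mathcal C^m$ we put
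$$P_\theta(i,l,b)=u\left(1+\mathbb 1_{\{b=\theta_{i,l}\}}\right),\qquad P_\theta(i,\omega)=u\left(M^{-1}+\mathbb 1_{\{\omega=\theta_i\}}\right),$$
and give the remaining mass to $o$. In each block, the sites carry a flat background and one peak, and the digits spell out the position of the peak.

The model $\mathscr M$ is obtained by adding a few false peaks. It consists of all distributions
$$P_{\theta,z_1,\dots,z_k}=P_\theta+288u\sum_{j=1}^k(\delta_{z_j}-\delta_o),\qquad 0\le k\le s,$$
where the $z_j$ are sites in distinct blocks. By (4), $mu(3L+2)+\eta^2\le1/2$, so each of them gives a mass at least $1/2$ to $o$.

**Lemma 2.** *The set $\mathscr M_\eta=\{P_\theta,\ \theta\in\mathcal C^m\}$ is an $\eta$-net of dimension $D$ for $\mathscr M$, and $\log|\mathscr M_\eta|\le10DL\,\varepsilon^2/\eta^2$.*

*Proof.* The total variation distance between $P_{\theta,z_1,\dots,z_k}$ and $P_\theta$ is at most $288us\le\eta^2$, so $\mathscr M_\eta$ is an $\eta$-net. Its cardinality is at most $2^{mL}$, which gives the last claim.

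If $\theta$ and $\theta'$ differ in $k$ blocks, the digits alone give
$$h^2(P_\theta,P_{\theta'})\ge k(L/4)(\sqrt2-1)^2u\ge kLu/24 .$$
Hence $h(P_\theta,P_{\theta'})\le x\eta$ forces $k\le k_x=0.48x^2D/L$. For a given $\theta$, the number of such $\theta'$ is at most
$$\sum_{k\le k_x}\binom mke^{Lk}\le e^{2Lk_x}(1+e^{-L})^m\le\exp\left[0.96x^2D+me^{-L}\right],$$
and $me^{-L}\le0.04D$ by (4). □

### 3.2 How many candidates are needed?

**Theorem 1.** *Let $\mathscr M$ be the model of Example 1 and $n\ge D/\eta^2$. Let $S$ be any finite set of probabilities on $E$ and $\operatorname{pen}$ any penalty. If $(S,\operatorname{pen})$ is $\varepsilon$-accurate on $\mathscr M$, then some ball of radius $2\varepsilon$ contains at least*
$$\exp\left[DL/(3\cdot10^6)\right]$$
*points of $S$.*

By Lemma 2, the exponent is at least $c(\eta/\varepsilon)^2\log|\mathscr M_\eta|$. For a fixed ratio $\varepsilon/\eta$, a single small ball must therefore contain a fixed power of the cardinality of the *whole* net. As $L$ varies, the exponent ranges from order $D$ to order $D/\eta^2$, the largest order allowed by (1).

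The mechanism is the following. An accurate candidate must reproduce most true peaks. But a candidate which moves a peak to a false position gains more likelihood there than it loses on the digits. To stay ahead, accurate candidates must then reproduce the false peaks too, and there are very many ways of placing these.

*Proof.* Fix a rule $\widehat q(\boldsymbol x)$ which selects a maximizer of $\gamma_{\boldsymbol x}$. Say that $q$ *covers* the site $z$ if $q(z)\ge ue^{-L/16}/32$.

**Step 1: three coupled samples.** Draw $\theta$ uniformly in $\mathcal C^m$. Independently, draw $(z_1,\dots,z_s)$ uniformly among the sequences of sites lying in distinct blocks. Write $z_s=(i,\omega)$, and let $\theta'$ be $\theta$ with $\theta_i$ replaced by $\omega$. Consider the three elements of $\mathscr M$
$$P=P_{\theta,z_1,\dots,z_{s-1}},\qquad P'=P_{\theta',z_1,\dots,z_{s-1}},\qquad Q=P_{\theta,z_1,\dots,z_s}.$$
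Given these choices, draw $n$ independent triples $(X_k,X'_k,Y_k)$ as follows.

| Type | Probability | $X_k$ | $X'_k$ | $Y_k$ |
|---|---|---|---|---|
| 1 | $u$ for each $l\le L$ | $(i,l,\theta_{i,l})$ | $(i,l,\omega_l)$ | $(i,l,\theta_{i,l})$ |
| 2 | $u$ | $(i,\theta_i)$ | $z_s$ | $(i,\theta_i)$ |
| 3 | $288u$ | $o$ | $o$ | $z_s$ |

Once these masses are subtracted, $P$, $P'$ and $Q$ leave the same nonnegative remainder, which depends neither on $\theta_i$ nor on $\omega$. With the remaining probability, we draw $X_k=X'_k=Y_k$ from this remainder, normalized. Then $\boldsymbol X$, $\boldsymbol X'$ and $\boldsymbol Y$ are samples from $P$, $P'$ and $Q$. Let $n_1,n_2,n_3$ be the numbers of triples of each type, and set $q'=\widehat q(\boldsymbol X')$ and $q=\widehat q(\boldsymbol Y)$.

**Step 2: an event of probability at least $0.3$.** Exchanging $\theta_i$ and $\omega$ exchanges $\boldsymbol X$ and $\boldsymbol X'$. Hence, with probability at least $1/2$,
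$$\Gamma(\boldsymbol X)\le\Gamma(\boldsymbol X'). \tag{5}$$
By accuracy, except with probability $0.1$,
$$\Gamma(\boldsymbol X')\text{ and }\Gamma(\boldsymbol Y)\text{ are finite},\qquad h(q',P')\le\varepsilon,\qquad h(q,Q)\le\varepsilon. \tag{6}$$
Since $nu\ge50$, Chebyshev's inequality shows that, except with probability $0.05$,
$$n_1\le2nLu,\qquad n_2\le2nu,\qquad n_3\ge144nu. \tag{7}$$

Call a point $x$ *bad* if $q'(x)/P'(x)\notin[1/4,4]$. At a bad point $(\sqrt{q'}-\sqrt{P'})^2\ge P'/4$. When $h(q',P')\le\varepsilon$, the bad points therefore have a total $P'$-mass at most $8\varepsilon^2\le mu/80$. At most $m/80$ of them have a mass at least $u$, and at most $mM/80$ of them are sites.

Conditionally on $\theta'$, $z_1,\dots,z_{s-1}$ and $\boldsymbol X'$, the bad points are fixed, while $(i,\theta_i)$ is uniform on the sites of the $m-s+1\ge m/2$ unused blocks. So, outside a further event of probability at most $1/40+1/40$, (6) implies that
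$$\text{neither a digit of block }i,\text{ nor }z_s,\text{ nor }(i,\theta_i)\text{ is bad.} \tag{8}$$
Altogether, (5)–(8) hold simultaneously with probability at least $0.3$.

**Step 3: on this event, $q$ covers $z_s$.** By (8), the ratio $q'(X_k)/q'(X'_k)$ is at least $1/32$ for type 1 and at least $1/(32M)$ for type 2. Using (7) and $M\le2^L$,
$$\gamma_{\boldsymbol X}(q')\ge\Gamma(\boldsymbol X')-2nLu\log32-2nu\log(32M)\ge\Gamma(\boldsymbol X')-9nuL .$$
Since $q'(z_s)\ge u/4$ and $q'(o)\le1$, it follows that
$$\Gamma(\boldsymbol Y)\ge\gamma_{\boldsymbol Y}(q')\ge\Gamma(\boldsymbol X')-9nuL+n_3\log(u/4).$$
On the other hand, $Q(o)\ge1/2$ and $h(q,Q)\le\varepsilon$ imply $q(o)\ge1/8$, so that
$$\Gamma(\boldsymbol Y)=\gamma_{\boldsymbol X}(q)+n_3\log\frac{q(z_s)}{q(o)}\le\Gamma(\boldsymbol X)+n_3\log\big(8q(z_s)\big).$$
Comparing the two bounds and using (5) and (7), we get
$$\log\big(32q(z_s)/u\big)\ge-9nuL/n_3\ge-L/16 .$$

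**Step 4: counting.** Let $S_\theta$ be the set of points of $S$ within distance $2\varepsilon$ of $P_\theta$. Since $\eta\le\varepsilon$, (6) implies $q\in S_\theta$. Thus, with probability at least $0.3$, $q$ belongs to $S_\theta$ and covers $z_s$.

The law of $(\theta,z_1,\dots,z_s,\boldsymbol Y)$ is invariant under permutations of the $z_j$, so the same holds for each $z_j$. A variable with values in $[0,1]$ and mean at least $0.3$ is at least $1/5$ with probability at least $0.1$. Therefore
$$\mathbb P\left[\text{some point of }S_\theta\text{ covers at least }s/5\text{ of the }z_j\right]\ge0.1. \tag{9}$$

Now fix $\theta$ and $q_0\in S_\theta$. By (3), $q_0$ gives the sites a mass at most $4mu+16\varepsilon^2\le5mu$. Hence it covers at most $160me^{L/16}$ sites. Given its predecessors, each $z_j$ is uniform on at least $mM/2$ sites, so it is covered with conditional probability at most $320e^{-L/16}<1$. The left-hand side of (9) is therefore at most
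$$\max_\theta|S_\theta|\;2^s\left(320e^{-L/16}\right)^{s/5}.$$
As $L\ge1700$, this gives $\max_\theta|S_\theta|\ge e^{sL/100}$. We conclude with $s\ge D/28800$. □

## 4 A discretization for an arbitrary model

### 4.1 Why mixtures are not enough

Theorem 1 leaves open the possibility that a set $S$ with $\log|S|$ close to the global entropy always suffices. One might try to build it by mixing elements of the model. The next result, proved in Section 5, shows that this can cost the square of the entropy.

**Proposition 1.** *Let $0<\eta\le1/2$ and let $N$ be a power of $2$ with $\eta^2\log N\ge48$. There is a finite model $\mathscr M$, having an $\eta$-net with $N$ points, with the following property. If $n\ge10\log N$, $S$ lies in the convex hull of $\mathscr M$ and $(S,\operatorname{pen})$ is $(1/20)$-accurate on $\mathscr M$, then*
$$\log|S|\ge\eta^2(\log N)^2/640 .$$

We shall instead truncate the densities of the net at a *ceiling*, and let the likelihood choose the ceiling too.

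### 4.2 Building the set $S$

Let $p_1,\dots,p_N$ be finite-valued densities, with $N,n\ge2$ and $\log N\le n$. Let $p_0$ be any finite, everywhere positive density. From now on,
$$\ell=\lceil\log_2n\rceil+1024,\qquad\delta=2^{-\ell}\le1/n,\qquad m=10\ell^2,$$
$$\lambda_t=2^{\ell-t}\ell,\qquad\Lambda_t=3\ell\lambda_t\qquad(0\le t\le\ell).$$

A ceiling lying slightly below the true density is dangerous: it damages the Hellinger distance while costing little likelihood. The following proposition, proved in Section 5, allows us to adjust ceilings so that, whenever they cut some mass, they cut a comparable mass deeply. Its proof uses geometric random shifts, an idea borrowed from the graph decompositions of Linial and Saks (1993).

**Proposition 2.** *Let $\lambda\ge\ell$. Let $\mathcal T$ be a finite family of pairs $(p,b)$ of real measurable functions with $p\ge0$, $\int p\,d\mu\le1$ and $b>0$, such that $\log(3|\mathcal T|)\le3^\ell$. There is a measurable function $R(x,v)$ on $E\times(0,\infty)$, nondecreasing in $v$, with $v\le R(x,v)\le e^{3\ell\lambda}v$, such that for all $(p,b)\in\mathcal T$,*
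$$\int_{\{R(\cdot,b)<p\}}p\,d\mu\le8\int_{\{R(\cdot,b)<e^{-\lambda}p\}}p\,d\mu+3\cdot4^{-\ell}.$$

A *word* consists of $\ell$ lists $J_1,\dots,J_\ell$, each of $\ell^2$ indices, and of a final list $(j_1,\dots,j_m)$. All indices belong to $\{1,\dots,N\}$, and repetitions are allowed. There are at most $N^{2\ell^3}$ words.

Each word defines ceilings $g_0\ge g_1\ge\dots\ge g_\ell>0$ by $g_0=p_0+p_1+\dots+p_N$ and
$$b_t=\left(e^{-4\Lambda_t}g_{t-1}\right)\vee\max_{j\in J_t}p_j,\qquad g_t=g_{t-1}\wedge R_t(\cdot,b_t). \tag{10}$$
The functions $R_1,\dots,R_\ell$ are common to all words and are chosen successively. We obtain $R_t$ from Proposition 2 with $\lambda=\lambda_t$ and the family of all pairs
$$\left(p_j\mathbb 1_{\{p_j\le g_{t-1}\}},\ b_t\right),$$
as $j$ and $J_1,\dots,J_t$ vary. There are at most $N^{\ell^3+1}$ such pairs and $\log N\le2^\ell$, so the proposition applies.

The ceilings satisfy
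$$g_t\ge e^{-4\Lambda_t}g_{t-1}\qquad\text{and}\qquad\int g_t\,d\mu\le e^{2\Lambda_t}. \tag{11}$$
The first bound is clear from (10). The second holds for $t=0$ and follows by induction, because $\Lambda_{t-1}=2\Lambda_t$ gives $\int g_t\,d\mu\le e^{\Lambda_t}(1+\ell^2)$.

Writing $g=g_\ell$, we associate with the word
$$f=\sum_{k=1}^m2^{-k}(p_{j_k}\wedge g)+2^{-m}g,\qquad Z=\int f\,d\mu,\qquad q=f/Z. \tag{12}$$
Since $\Lambda_\ell=3\ell^2$, (11) gives
$$0<f\le g,\qquad2^{-m}\int g\,d\mu\le\delta,\qquad Z\le1+\delta. \tag{13}$$
The word is *admissible* if $Z\ge1/4$. We define $S$ as the set of the densities $q$ of admissible words. It is not empty, since a word whose indices all equal $j$ has $g\ge p_j$.

### 4.3 Deviation bounds for the MLE on $S$

We need an inequality of the type used for the robust tests of Birgé (2013). A proof is given in Section 5. We shall apply it by comparing the MLE with a mixture of itself and a better density, a classical argument for convex models (see van de Geer, 1993).

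**Lemma 3.** *For densities $q>0$, $\tilde q$ and $p^\star$, and $0<\alpha<1$,*
$$\int\sqrt{\frac{q}{\alpha\tilde q+(1-\alpha)q}}\;p^\star\,d\mu\le1-\alpha h^2(q,\tilde q)+\frac{2\alpha}{1-\alpha}h^2(p^\star,\tilde q).$$

**Theorem 2.** *Let $p_1,\dots,p_N$ be arbitrary densities and $N,n\ge2$. There is a set $S$ of positive densities with*
$$\log|S|\le C\log N\log^3n$$
*which has the following property. For every density $p^\star$ and $y>0$, with probability at least $1-e^{-y}$, any unpenalized MLE $\widehat q$ on $S$ satisfies*
$$h^2(p^\star,\widehat q)\le C\left[\min_{1\le j\le N}h^2(p^\star,p_j)+\frac{\log N\log^3n+y}{n}\right].$$

*Proof.* If $\log N>n$, the bound is trivial and $S=\{p_0\}$ will do. Otherwise we use the set of Section 4.2, whose cardinality is as announced.

Let $p=p_{j^\star}$ be a closest point to $p^\star$ among $p_1,\dots,p_N$, and write $\beta=h^2(p^\star,p)$, $P=p\cdot\mu$ and $P^\star=p^\star\cdot\mu$. Let $\nu(A)$ be the number of observations in $A$. Set
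$$K=y+\log\left[(2\ell+2)N^{2\ell^3}\right],\qquad\Delta=\beta+K/n .$$
It suffices to prove that $h^2(p^\star,\widehat q)\le C\Delta$.

**Step 1: the sets to be controlled.** Let $O=\{p^\star\ge4p\}$. We call *outliers* the observations which fall in $O$. On $O$ we have $(\sqrt{p^\star}-\sqrt p)^2\ge p^\star/4$, and on $O^c$ we have $(p^\star-p)^2/p\le9(\sqrt{p^\star}-\sqrt p)^2$. Hence
$$P^\star(O)\le8\beta,\qquad\int_{O^c}\frac{(p^\star)^2}{p}\,d\mu\le18\beta+1-2P^\star(O)+P(O)\le1+18\beta. \tag{14}$$

For each word, define
$$B_t=\{g_t<p\},\qquad F_t=\{R_t(\cdot,b_t)<e^{-\lambda_t}p\}\setminus B_{t-1},\qquad\overline F_t=F_1\cup\dots\cup F_t .$$
The sets $B_t$ increase from $B_0=\emptyset$, and
$$F_t\subset B_t\setminus B_{t-1}=\{R_t(\cdot,b_t)<p\le g_{t-1}\}.$$
Summing the inequalities of Proposition 2 over the first $t$ levels gives
$$P(B_t)\le8P(\overline F_t)+1/n. \tag{15}$$

**Step 2: a union bound.** For each admissible word and $1\le t\le\ell$, let
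$$\psi_t=\begin{cases}1&\text{on }O,\\ 4&\text{on }B_t\setminus O,\\ q/p&\text{elsewhere.}\end{cases}$$
By (14) and the Cauchy–Schwarz inequality,
$$\int\sqrt{\psi_t}\,dP^\star\le8\beta+2P^\star(B_t)+\sqrt{1+18\beta}\le1+17\beta+2P^\star(B_t).$$
When $P(B_\ell)\le1/2$, we also set
$$\tilde Z=\int(p\wedge g)\,d\mu,\qquad\tilde q=\frac{p\wedge g}{\tilde Z},\qquad\alpha=\frac{\tilde Z}{\tilde Z+Z}.$$
In that case $1/2\le\tilde Z\le1$ and $1/4\le\alpha\le4/5$.

By Lemmas 1 and 3, with probability at least $1-e^{-y}$, the following inequalities hold for all admissible words and all $t$, the last one whenever $P(B_\ell)\le1/2$:
$$\nu(O)\le16n\beta+K,\qquad nP^\star(\overline F_t)\le2\nu(\overline F_t)+2K, \tag{16}$$
$$\sum_{k=1}^n\log\psi_t(X_k)\le2K+34n\beta+4nP^\star(B_t), \tag{17}$$
$$\frac12\sum_{k=1}^n\log\frac{q}{\alpha\tilde q+(1-\alpha)q}(X_k)\le K-\frac n4h^2(q,\tilde q)+8nh^2(p^\star,\tilde q). \tag{18}$$
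We work on this event and fix an admissible word whose density $q$ is an MLE. Let $\tau$ be the largest $t\in\{1,\dots,\ell\}$ such that $P(B_{t-1})\le1/2$.

**Step 3: the MLE cuts few observations deeply.** Fix $t\le\tau$. We build a competing word, whose associated quantities carry a prime.

For each level $s\ge t$, assign every outlier $X_k$ to one position of $J_s$ at which $\max_{j\in J_s}p_j(X_k)$ is attained. Some position receives at most $\nu(O)/\ell^2$ outliers. Replace the index at that position by $j^\star$, and say that these outliers are *hurt at level $s$*. Finally, replace the final list by
$$(j^\star,\dots,j^\star,j_1,\dots,j_{m-\ell}),\qquad\text{with }j^\star\text{ repeated }\ell\text{ times.}$$

By (10), $g'\ge p\wedge g_{t-1}$. By (12),
$$f'=(1-\delta)(p\wedge g')+\delta\left[\sum_{k=1}^{m-\ell}2^{-k}(p_{j_k}\wedge g')+2^{-(m-\ell)}g'\right].$$
The bracket is at least the function obtained from $f$ by substituting $g'$ for $g$. Therefore
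$$f'\ge(1-\delta)(p\wedge g_{t-1})\qquad\text{and}\qquad f'\ge\delta\left(1\wedge\frac{g'}{g}\right)f. \tag{19}$$
The first bound gives $Z'\ge(1-\delta)(1-P(B_{t-1}))\ge1/4$, so that $q'\in S$.

Consider an outlier. If it is never hurt, the monotonicity of (10) gives $g'\ge g$ at that point. If it is first hurt at level $s$, then $g'_{s-1}\ge g_{s-1}$ there, and (11) gives
$$g'\ge e^{-8\Lambda_s}g'_{s-1}\ge e^{-8\Lambda_s}g .$$
Now $\sum_{s\ge t}8\Lambda_s/\ell^2\le48\lambda_t/\ell$ and $\log(4/\delta)\le\ell$. Since $q\le4f$, the second bound in (19) yields
$$\sum_{X_k\in O}\log\frac{q}{f'}(X_k)\le\nu(O)\left(\ell+\frac{48\lambda_t}{\ell}\right). \tag{20}$$

Consider now the points of $O^c$. Since $q\le4g_t$, the ratio $q/(p\wedge g_{t-1})$ is at most $4$ on $B_t$ and at most $4e^{-\lambda_t}$ on $F_t$. Outside $B_t$ it equals $q/p$. The first bound in (19) therefore yields
$$\frac q{f'}\le\frac{\psi_t\exp[-\lambda_t\mathbb 1_{F_t}]}{1-\delta}\qquad\text{on }O^c. \tag{21}$$

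As $q$ is an MLE, $\sum_k\log(q/q')(X_k)\ge0$. Moreover $Z'\le1+\delta$ and $n\log[(1+\delta)/(1-\delta)]\le3$. Combining (17), (20) and (21), we obtain
$$\nu(F_t\setminus O)\le\frac{34n\Delta+4nP^\star(B_\tau)+\ell\nu(O)}{\lambda_t}+\frac{48\nu(O)}{\ell}. \tag{22}$$

**Step 4: the final ceiling cuts little mass.** We sum (22) over $t\le\tau$ and add $\nu(O)$. Since $\sum_t\lambda_t^{-1}\le2/\ell$, and $\nu(O)\le16n\Delta$ by (16),
$$\nu(\overline F_\tau)\le Cn\Delta+8nP^\star(B_\tau)/\ell .$$
Using successively (3), (15), (3), (16) and this last bound,
$$\begin{aligned}P^\star(B_\tau)&\le16P(\overline F_\tau)+C\Delta\le32P^\star(\overline F_\tau)+C\Delta\\&\le\frac{64}{n}\nu(\overline F_\tau)+C\Delta\le\frac{512}{\ell}P^\star(B_\tau)+C\Delta .\end{aligned}$$
Since $\ell\ge1024$, we get $P^\star(B_\tau)\le C\Delta$, hence $P(B_\tau)\le C\Delta$ by (3).

If $P(B_\tau)>1/2$, then $\Delta\ge c$ and there is nothing left to prove. Otherwise $\tau=\ell$, by the definition of $\tau$, and $\tilde q$ is defined. As $\int\sqrt{p\tilde q}\,d\mu\ge\tilde Z\ge1-P(B_\ell)$, we have $h^2(p,\tilde q)\le C\Delta$, and so
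$$h^2(p^\star,\tilde q)\le C\Delta. \tag{23}$$

**Step 5: conclusion.** Keep $J_1,\dots,J_\ell$ and replace the final list by $(j^\star,j_1,\dots,j_{m-1})$. This word produces
$$f''=\tfrac12(p\wedge g)+\tfrac12f+2^{-m-1}\left(g-p_{j_m}\wedge g\right).$$
By (13), its integral lies between $(\tilde Z+Z)/2\ge3/8$ and $(1+2\delta)(\tilde Z+Z)/2$. The word is thus admissible, and its density satisfies
$$q''\ge\frac{\alpha\tilde q+(1-\alpha)q}{1+2\delta}.$$
Since $q$ is an MLE, the left-hand side of (18) is at least $-n\delta\ge-1$. It follows that
$$h^2(q,\tilde q)\le4(K+1)/n+32h^2(p^\star,\tilde q),$$
and (23) and the triangle inequality complete the proof. □

### 4.4 What can be achieved by discretizing?

Let $H(\eta)$ be the logarithm of the smallest cardinality of an $\eta$-net for $\mathscr M$.

**Corollary 1.** *For every model $\mathscr M$ and $n\ge2$,*
$$\varepsilon_n^2(\mathscr M)\le C\inf_{\eta>0}\left\{\eta^2+\frac{(1+H(\eta))\log^3n}{n}\right\}.$$

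*Proof.* Apply Theorem 2 with $y=3$ to a smallest $\eta$-net, repeating its point if it has only one. Let $\varepsilon^2$ be a large enough constant times the expression in braces. Then $S$ is $\varepsilon$-accurate and $\log|S|\le2n\varepsilon^2$, which implies (2). □

**Example 2** (Nonparametric models)**.** Assume that $H(\eta)\le A\eta^{-a}$ for all $\eta\le1$, with $A\ge1$ and $a>0$. The MLE on the set $S$ built from a suitable net satisfies, for every density $p^\star$,
$$\mathbb E\left[h^2(p^\star,\widehat q)\right]\le C\left[\inf_{p\in\mathscr M}h^2(p^\star,p)+\left(\frac{A\log^3n}{n}\right)^{2/(2+a)}\right].$$
Up to the logarithm, this is the bound given by tests. The densities may be unbounded or have different supports, and the entropy with bracketing may be infinite.

We can now describe what becomes of Birgé's theorem without its $\chi^2$ assumption.

**Corollary 2.** *Let $D\ge14400$, $0<\eta\le1/4$ and $n\eta^2\ge D$.*

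*i) If $n\eta^4\ge D\log^3n$, every model having an $\eta$-net of dimension $D$ satisfies $\varepsilon_n(\mathscr M)\le C\eta$.*

*ii) If $n\eta^4\le cD$, some finite model having an $\eta$-net of dimension $D$ satisfies*
$$\varepsilon_n(\mathscr M)\ge c\left(\frac Dn\right)^{1/4}=c\left(\frac{D}{n\eta^4}\right)^{1/4}\eta .$$

*Proof.* Part i) follows from (1) and Corollary 1.

For ii), take $\varepsilon=c_1(D/n)^{1/4}$ and $L=\lfloor10^{-4}\varepsilon^{-2}\rfloor$, where $c_1$ is a small universal constant, and assume $n\eta^4\le c_1^4D$. Then $\varepsilon^2\le\eta\le\varepsilon\le c_1$, so (4) holds if $c_1$ is small enough. Suppose that the model of Example 1 had an $(n,\varepsilon)$-discretization. Theorem 1 and (2) would give $DL/(3\cdot10^6)\le8n\varepsilon^2$, hence $D\le Cn\varepsilon^4=Cc_1^4D$. This is false for small $c_1$. □

In particular, fix $D$, let $n$ be large and take $\eta^2=CD/n$. Tests then estimate the model in ii) with a risk $O(1/n)$, whereas $\varepsilon_n^2(\mathscr M)\ge c/\sqrt n$.

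**Remark.** Theorem 1 bounds the size of $S$ and does not exclude a good behaviour of the MLE on sets which violate (2). Corollary 2 locates, up to a factor $\log^3n$, the sample size at which an error of order $\eta$ becomes attainable. We do not know whether a logarithmic factor is necessary there, nor whether the bound in ii) is sharp far below that sample size.

## 5 Additional proofs

**Proof of Proposition 1.** Let $N=2^d$. Let $s$ be the largest integer with $2s+1\le\eta^2(\log N)/8$, and set $v=\eta^2/(2s+1)$. Then $s\ge\eta^2(\log N)/32$ and $1/v\le(\log N)/8$.

The space $E$ is the union of $E_0=\{0,1\}^d\times\{-1,1\}$ and of $N$ further points $z_j$, $j\in\{0,1\}^d$. Let $\varphi_j(x,b)=b(-1)^{j\cdot x}$ on $E_0$ and $\varphi_j=0$ elsewhere. Let $U_j$ be the probability $(1+\varphi_j/2)/(2N)$ on $E_0$. The model consists of the distributions
$$P_{j_0,\dots,j_s}=(1-\eta^2)U_{j_0}+v\delta_{z_{j_0}}+2v\sum_{k=1}^s\delta_{z_{j_k}},$$
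and the $N$ distributions $P_{j,\dots,j}$ form an $\eta$-net.

A point $q$ of the convex hull equals $(1-\eta^2)\sum_jw_jU_j$ on $E_0$, for a probability vector $w$ such that $q(z_j)\ge vw_j$ for all $j$. Its values on $E_0$ are within a factor $3$ of each other, and $\int\varphi_j\,dq=(1-\eta^2)w_j/2$. The integrals of $\varphi_j$ under two probabilities differ by at most $2\sqrt2$ times their Hellinger distance. Hence $h(q,P_{j_0,\dots,j_s})\le1/20$ implies $w_{j_0}\ge1/2$.

Draw $j_0,\dots,j_s$ independently and uniformly. Let $\boldsymbol X$ be a sample from $P_{j_0,\dots,j_s}$, and $\boldsymbol X'$ a sample from the distribution obtained by exchanging $j_0$ and $j_s$. We couple each pair of observations as follows:

- with probability $1-\eta^2$, they are drawn independently from $U_{j_0}$ and $U_{j_s}$;
- with probability $v$, they equal $z_{j_s}$ and $z_{j_0}$ respectively;
- otherwise they coincide.

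Let $n'$ be the number of pairs of the second kind and $q$ a maximizer of $\gamma_{\boldsymbol X}$, selected by a fixed rule. Note that $nv\ge80$. By exchangeability, accuracy and Chebyshev's inequality, with probability at least $0.4$, $\Gamma(\boldsymbol X)$ is finite, $q(z_{j_0})\ge v/2$, $n'\ge nv/2$ and
$$\Gamma(\boldsymbol X)\ge\Gamma(\boldsymbol X')\ge\gamma_{\boldsymbol X'}(q)\ge\Gamma(\boldsymbol X)-n\log3+n'\log\frac{q(z_{j_0})}{q(z_{j_s})}.$$
On this event,
$$q(z_{j_s})\ge(v/2)3^{-2/v}\ge e^{-4/v}\ge N^{-1/2}.$$

By symmetry in $j_1,\dots,j_s$, with probability at least $0.2$ we have $q(z_{j_k})\ge N^{-1/2}$ for at least $s/5$ values of $k\ge1$. A fixed probability has at most $\sqrt N$ atoms of that size, so it has this property with probability at most $2^sN^{-s/10}$. Thus $|S|\ge2^{-s}N^{s/10}/5$. Since $\log N\ge192$, this gives $\log|S|\ge s(\log N)/20$, and the result follows. □

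**Proof of Proposition 2.** Let $\zeta=16^{-\ell}$ and $\overline p=\sum_{(p,b)\in\mathcal T}p$. By Saks' lemma (Dunford and Schwartz, 1958, Lemma IV.9.7), $E$ has a finite partition into cells, each of which either has $\overline p\cdot\mu$-measure at most $\zeta$ or is an atom of this finite measure. We make $\{\overline p=0\}$ a cell of its own.

A cell $A$ of measure larger than $\zeta$ is then an atom of $\mu$, with $0<\mu(A)<\infty$, on which all our functions are almost everywhere constant. Set $a(x)=\mu(A)$ on such a cell, and $a(x)=0$ on the others.

Attach to the cells independent variables $G_A$ with values in $\{0,\dots,2\ell\}$ and $\mathbb P[G_A\le j]=2^{j-2\ell}$ for $0\le j\le2\ell$. For $x\in A$, define
$$R(x,v)=\begin{cases}e^{\lambda G_A}v&\text{if }a(x)e^{\lambda G_A}v<\zeta e^{-\lambda},\\ \zeta^{-1}e^{\lambda(G_A+1)}v&\text{otherwise.}\end{cases}$$
This function is nondecreasing in $v$, and $1\le R(x,v)/v\le e^{(2\ell+4)\lambda}\le e^{3\ell\lambda}$.

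Fix $(p,b)\in\mathcal T$. Let $U_A$ and $V_A$ be the integrals of $p$ over $A\cap\{R(\cdot,b)<p\}$ and $A\cap\{R(\cdot,b)<e^{-\lambda}p\}$ respectively.

Suppose first that $\int_Ap\,d\mu>\zeta$. Then $A$ is an atom, on which $\zeta<ap\le1$. In the first case of the definition, $R(\cdot,b)<e^{-\lambda}p$. In the second, $R(\cdot,b)\ge1/a\ge p$. So $U_A=V_A$, whatever the value of $G_A$.

For the remaining cells, $U_A$ and $V_A$ lie in $[0,\zeta]$. Let $U$ and $V$ be their sums over these cells. Lowering $G_A$ by one divides $R$ by at least $e^\lambda$. So if $j\ge1$ is the largest value of $G_A$ for which $R(x,b(x))<p(x)$, then $R(x,b(x))<e^{-\lambda}p(x)$ whenever $G_A\le j-1$. The case $j=0$ contributes a probability $4^{-\ell}$. Hence, at every $x$,
$$\mathbb P\left[R(x,b(x))<p(x)\right]\le2\,\mathbb P\left[R(x,b(x))<e^{-\lambda}p(x)\right]+4^{-\ell},$$
and integration gives $\mathbb E[U]\le2\mathbb E[V]+4^{-\ell}$.

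Apply Lemma 1 to $U/\zeta$ and $V/\zeta$ with $y=\log(3|\mathcal T|)$. With probability at least $1-2/(3|\mathcal T|)$,
$$U\le2\mathbb E[U]+\zeta y\le8V+2\cdot4^{-\ell}+9\zeta y\le8V+3\cdot4^{-\ell}.$$
With positive probability this holds for all pairs at once, and any such realization of the $G_A$ provides the required function. □

**Proof of Lemma 3.** Put $a=\sqrt{\tilde q}$, $d=\sqrt q-a$, $v=a+(1-\alpha)d>0$ and $w=\sqrt{p^\star}-v$. By concavity, $\sqrt{\alpha\tilde q+(1-\alpha)q}\ge v$. Since $\sqrt q=v+\alpha d$, the integral to be bounded is at most $1+\alpha\int(v+w)^2(d/v)\,d\mu$. As $d/v\le1/(1-\alpha)$, we find, with norms and scalar products in $\mathbb L_2(\mu)$,
$$\int(v+w)^2\frac dv\,d\mu\le\langle v,d\rangle+2\langle w,d\rangle+\frac{\|w\|^2}{1-\alpha}=\langle a,d\rangle+\frac{\|w+(1-\alpha)d\|^2}{1-\alpha}.$$
It remains to note that $\langle a,d\rangle=-h^2(q,\tilde q)$ and $\|w+(1-\alpha)d\|^2=2h^2(p^\star,\tilde q)$. □
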